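# The Price of Keeping a Goal Secret in an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

We study how far an agent must stray from a shortest path in order to keep an observer from predicting her goal. The setting is the Goal Prediction game of Tsitsiklis and Xu, played on any directed network with edge lengths, under any prior, and with any number of guesses.

Our main result is a polynomial-time algorithm that determines the entire tradeoff between detour and prediction risk, up to a universal constant factor in the detour. For every attainable level of risk, it finds a strategy that meets this level with no slack, and whose expected detour is within a constant factor of the least possible. It also produces a matching predictor. The result covers budgets far below the diameter, where the known inverse law can fail: among random sites in the plane, the risk decays as the inverse *fourth root* of the detour.

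Key words: privacy, goal prediction, detour, approximation algorithms

## 1. Introduction

A traveler whose every move is recorded can keep her destination private only by taking a route that would also have served other destinations. Tsitsiklis and Xu (2018) captured this in the Goal Prediction game and proved an inverse law. On an unweighted undirected graph with a uniformly distributed goal, an agent who accepts a delay $w$ well above the diameter can hold the probability of a correct prediction to order $1/w$, and no lower.

Few travelers will pay a multiple of the diameter for secrecy. Given a particular network and a tolerable risk, how much longer than a shortest path must the trip be? Can the agent compute a strategy that pays about this much? Can the adversary compute a predictor that defeats every agent who pays much less? We answer these questions for all networks, priors and budgets.

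### 1.1. Preview of the Model

An agent starts at a vertex $x_1$ and travels to a secret goal $D$, drawn from a known prior. An adversary watches her and may make $k$ guesses, at times of its choosing. It wins if it names $D$ no later than the agent's arrival. The agent's cost is her *detour*: the distance she covers before arriving, minus the distance from $x_1$ to $D$.

The detour is a more demanding yardstick than the delay. A strategy that doubles the optimal delay is a constant-factor approximation for delay, even on a network where secrecy could have been had for free.

### 1.2. A Motivating Example

Take $k=1$, and compare two trees of diameter $2r$, each with $r^2$ equally likely goals. The first consists of $r$ paths of length $r$ leaving $x_1$. By walking to the end of the path that contains her goal, the agent achieves risk $1/r$ with no detour. The second is a single path that ends in $r^2$ leaves, which are the goals. Each decoy leaf now costs two steps, and the same risk requires an expected detour of $r-1$.

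At this scale, then, the topology matters. A general network may mix such structures over many length scales, and one-way edges may prevent the agent from returning to decoys that she has passed.

### 1.3. Preview of Main Result

Let $\mathcal Q(b)$ be the minimax prediction risk when the expected detour is at most $b$. Theorem 1 provides an absolute constant $C$, and computes a number $\hat q$ together with two strategies.

1. The agent's strategy has expected detour at most $Cb$, and risk at most $\hat q$ against every adversary.
2. The adversary's strategy succeeds with probability at least $\hat q$, up to an exponentially small error, against every agent whose expected detour is at most $b$.

Moreover,
$$\mathcal Q(Cb)\le \hat q\le \mathcal Q(b).$$
Unless P = NP, the constant $C$ cannot be brought arbitrarily close to 1. We also derive the fourth-root law in the plane (Theorem 2), and show that the agent gains little from seeing the adversary's guesses (Theorem 3).

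### 1.4. Related Work

Tsitsiklis and Xu (2018) leave open the cases of far-from-uniform priors, directed graphs, weights, and multiple guesses. Their bounds require a budget above the diameter, and can be far apart for non-uniform priors. Erturk and Xu (2020) add noise to the agent's moves and obtain sharp results for uniform priors on complete graphs and certain well-connected graphs. We do not treat noise.

One special case of our problem is well known. With a uniform prior on $n$ vertices, one guess, and target risk $1/n$, the agent must traverse all vertices in an order of least total detour. This is the minimum total regret problem, which is at least as hard to approximate as directed latency. Friggstad and Swamy (2022) obtained a constant factor for it in quasi-polynomial time, and Blauth and Mousavi (2025) in polynomial time. Our result extends the latter guarantee from this one point of the tradeoff to all risks and priors.

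Our proof calls a recent algorithm of Zhao and Xiao (2026) for routing under a *single* length budget. An expected detour involves many length scales at once, and leads to routing with deadlines. The known polynomial-time algorithms for deadlines give up part of the reward: Zhao and Xiao lose a factor of $O(\sqrt{\log n/\log\log n})$, improving on Bansal et al. (2004). In our game, lost reward becomes excess risk. Our main technical contribution is an algorithm for logarithmically many deadline scales that loses no reward, and instead stretches the deadlines by a constant (Proposition 3).

Several ingredients are borrowed. The detour distance comes from Blum et al. (2007) and Friggstad and Swamy (2014). Guessing one vertex per time scale is due to Friggstad and Swamy (2022), and Blauth and Mousavi (2025) enumerate patterns of cheap returns among the scales. Zhao and Xiao (2026) prevent double counting by a local no-return test, and our condition (P3) is of that kind. Linear programs over routes appear in Post and Swamy (2015), and approximate separation in Carr and Vempala (2002).

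### 1.5. Organization

Section 2 defines the game and Section 3 states the main result, which is proved in Section 4. Section 5 treats the planar example. Section 6 concerns the maximin risk and agents who react to guesses. Section 7 concludes.

## 2. The Goal Prediction Game on a Network

**Definition 1 (Instance).** An instance consists of:

(a) a directed graph $G=(\mathcal V,\mathcal E)$ with $n$ vertices and nonnegative edge lengths;

(b) an initial state $x_1$, from which every vertex is reachable;

(c) a prior $\pi$ on $\mathcal V$, from which the goal $D$ is drawn;

(d) a number of guesses $k\ge1$.

We write $d(u,v)\in[0,\infty]$ for the shortest-path distance. In statements about algorithms, all data are rational and encoded in binary.

### 2.1. Strategies

An agent strategy $\psi$ uses $D$ and private randomness to generate a trajectory $X_1=x_1,X_2,\dots$, and possibly some announcements. At each step the agent follows an edge, or stays in place at no cost. Let $T$ be the first time at which $X_t=D$. The *detour* $R$ is the length traversed up to time $T$, minus $d(x_1,D)$, with $R=\infty$ if the goal is never reached. For $b\ge0$, let $\Psi_b$ be the set of strategies with $\mathbb E(R)\le b$.

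An adversary strategy $\chi$ makes at most $k$ guesses in total. At time $t$, it acts on $X_1,\dots,X_t$, the announcements so far, and its own independent randomness. The *prediction risk* $q(\psi,\chi)$ is the probability that some guess made at a time $t\le T$ equals $D$.

### 2.2. The Minimax Risk and the Price of Secrecy

We define
$$\mathcal Q(b)=\inf_{\psi\in\Psi_b}\sup_\chi q(\psi,\chi),\qquad \Delta(q)=\inf\{b\ge 0:\mathcal Q(b)\le q\},$$
and call $\Delta(q)$ the *price of secrecy*. The original game has an undirected graph, unit lengths and $k=1$. Its time budget $w$ corresponds to $b=w-1-\mathbb E\,d(x_1,D)$. The option of staying in place makes no difference, because the optimal strategies found below do not need it.

## 3. Main Result: The Tradeoff at Every Budget

**THEOREM 1.** *There exist an absolute constant $C$ and a deterministic algorithm with the following property. Given an instance, a budget $b\ge0$, and $\varepsilon\in(0,1)$, the algorithm runs in time polynomial in the input size and $\log(1/\varepsilon)$. It returns a number $\hat q\le\mathcal Q(b)$ and strategies $\hat\psi$, $\hat\chi$ such that:*

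*(a) $\hat\psi\in\Psi_{Cb}$, and $q(\hat\psi,\chi)\le\hat q$ for every $\chi$;*

*(b) $q(\psi,\hat\chi)\ge\hat q-\varepsilon$ for every $\psi\in\Psi_b$.*

*The strategy $\hat\psi$ randomizes among at most $n+1$ trajectories, and announces the chosen one at the outset.*

A search over $b$ gives the following corollary, proved in Appendix A.1.

**COROLLARY 1.** *Given an instance and a target risk $q$, one can decide in polynomial time whether $\Delta(q)$ is finite. If it is, one can find a strategy with risk at most $q$ and expected detour at most $2C\Delta(q)$.*

Appendix A.1 also shows that, unless P = NP, there is an $\eta>0$ for which Theorem 1 fails with $C=1+\eta$. This holds even for undirected networks, uniform priors and $k=1$.

## 4. Proof of Theorem 1

### 4.1. Overview of the Proof

We first express $\mathcal Q(b)$ exactly as a linear program with exponentially many variables (Section 4.2). A dual solution assigns prices to the vertices and defines a predictor. Testing whether prices are feasible reduces to collecting rewards under $O(\log n)$ deadlines, each twice the previous one (Section 4.3).

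It is natural to build such a route in stages, one for each deadline. The obstacle is that two stages may claim the same reward. We arrange the stages in a tree, which records how far back each stage can cheaply return, and use the tree to give the stages disjoint *territories* (Section 4.4).

For a suitable tree, nothing is lost: each stage can afford to go back for everything that an optimal route collects in its territory. Furthermore, the territories of a stage depend on only four stage endpoints, so the endpoints can be optimized by dynamic programming (Section 4.5). The ellipsoid method then yields both strategies (Section 4.6).

### 4.2. Itineraries and Prices

Define the *detour distance*
$$c(u,v)=d(x_1,u)+d(u,v)-d(x_1,v)\in[0,\infty].$$
It satisfies the triangle inequality, and $c(v,v)=c(x_1,v)=0$.

An *itinerary* is a possibly empty sequence $\sigma=(v_1,\dots,v_s)$ of distinct vertices, each reachable from the previous one. Let
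$$t_\sigma(v_i)=\sum_{l<i}c(v_l,v_{l+1}),\qquad L(\sigma)=\sum_{v\in\sigma}t_\sigma(v).$$
By telescoping, $t_\sigma(v_i)$ is the length of a shortest trip from $x_1$ through $v_1,\dots,v_i$, in this order, minus $d(x_1,v_i)$. Consider the linear program
$$\min_{y\ge0}\ \sum_\sigma y_\sigma\min\{k,|\sigma|\}\quad\text{s.t.}\quad \sum_{\sigma\ni v}y_\sigma\ge\pi_v\ \ (v\in\mathcal V),\qquad \sum_\sigma y_\sigma L(\sigma)\le b.\tag{1}$$
It is feasible, because one-vertex itineraries have $L=0$.

Write $\alpha(\sigma)=\sum_{v\in\sigma}\alpha_v$. We call a pair $(\alpha,\mu)\in[0,1]^{\mathcal V}\times\mathbb R_+$ *admissible* if
$$\alpha(\sigma)-\mu L(\sigma)\le k\qquad\text{for every itinerary }\sigma.\tag{2}$$

**Definition 2 (Itinerary Strategy).** Let $y$ be feasible for (1). Given $D=v$, the agent draws an itinerary containing $v$, with probability proportional to $y_\sigma$. She announces it and follows it to its end along fixed shortest paths.

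**Definition 3 (Pricing Strategy).** Let $(\alpha,\mu)$ be admissible. Suppose that the agent visits $v$ for the first time at time $t$, having covered a length of $d(x_1,v)+r$. The adversary then assigns the score $z_t=(\alpha_v-\mu r)^+$. At all other times, $z_t=0$. Let $Z_t=z_1+\dots+z_t$, with $Z_0=0$. The adversary draws a single $U$, uniform on $(0,1]$, and guesses $X_t$ whenever $(Z_{t-1},Z_t]$ contains a point of $U+\mathbb Z$.

This use of $U$ is the systematic sampling of Madow (1949).

**PROPOSITION 1.**

*(a) The itinerary strategy belongs to $\Psi_b$, and its risk is at most the objective value of $y$.*

*(b) The pricing strategy makes at most $k$ guesses, and wins with probability at least $\pi\cdot\alpha-\mu b$ against every $\psi\in\Psi_b$.*

*(c) $\mathcal Q(b)$ equals the optimal value of (1), which is also the maximum of $\pi\cdot\alpha-\mu b$ over admissible pairs.*

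*Proof.* (a) The probability that the goal is $v$ and the itinerary is $\sigma$ is at most $y_\sigma$, and is zero unless $v\in\sigma$. Hence $\mathbb E(R)\le\sum_\sigma y_\sigma L(\sigma)$. Once the adversary's randomness is fixed, its guesses depend only on $\sigma$. It therefore wins with probability at most $\sum_\sigma y_\sigma\min\{k,|\sigma|\}$.

(b) Let $\sigma$ list, in order, the vertices that have received a positive score by time $t$. The quantity $r$ used to score $v$ is at least $t_\sigma(v)$. By (2), on every trajectory,
$$Z_t\le\alpha(\sigma)-\mu L(\sigma)\le k.\tag{3}$$
Since $(0,k]$ contains $k$ points of $U+\mathbb Z$, there are at most $k$ guesses.

Now condition on the goal and the trajectory, which are independent of $U$. Because $z_T\le1$, the adversary guesses at time $T$ with probability $z_T\ge\alpha_D-\mu R$, and this guess is correct. Taking expectations proves the claim.

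(c) The dual of (1) maximizes $\pi\cdot\alpha-\mu b$ over $\alpha,\mu\ge0$, subject to $\alpha(\sigma)-\mu L(\sigma)\le\min\{k,|\sigma|\}$. One-vertex itineraries give $\alpha_v\le1$, which implies the bounds by $|\sigma|$. The dual feasible set is therefore the set of admissible pairs. Parts (a) and (b) place $\mathcal Q(b)$ between the dual and primal values, which coincide. Q.E.D.

### 4.3. From Prices to Deadlines

To solve (1), we need to test condition (2). We use the following result for a single budget. Here, the prize of a walk is the total prize of its distinct vertices.

**LEMMA 1 (Zhao and Xiao 2026, Theorem 4).** *There exist an absolute integer $\beta\ge 1$ and a deterministic polynomial-time algorithm with the following property. Its input is a directed metric $c$, nonnegative rational vertex prizes, endpoints $u,u'$ (possibly equal), and a budget $B\ge c(u,u')$. It returns a $u$–$u'$ walk of length at most $\beta B$, whose prize is at least that of every $u$–$u'$ walk of length at most $B$.*

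A directed metric is nonnegative, vanishes on the diagonal, and satisfies the triangle inequality. Infinite distances cause no difficulty, since $\min\{c,\beta B+1\}$ is a directed metric with the same walks of length at most $\beta B$. We set $C=48\beta$.

**PROPOSITION 2.** *Given rational $\alpha\ge0$ and $\mu\ge0$, one can find in polynomial time an itinerary $\hat\sigma$ with*
$$\alpha(\hat\sigma)-\frac{\mu}{C}L(\hat\sigma)\ \ge\ \max_\sigma\,\{\alpha(\sigma)-\mu L(\sigma)\}.\tag{4}$$

We derive this from a statement about deadlines. From here through Section 4.5, lengths and times are measured by $c$. A *route* is a finite sequence of vertices that starts at $x_1$, may have repetitions, and has finite length.

Fix $\tau_0\ge0$, and let $\tau_a=2^a\tau_0$. An *item* is a pair $(v,a)\in\mathcal V\times\{1,\dots,m\}$, and carries a reward $g(v,a)\ge0$. A route *earns the item at stretch $\lambda$* if it reaches $v$ by time $\lambda\tau_a$.

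**PROPOSITION 3.** *In time polynomial in the input size and $2^m$, one can find a route that earns at stretch $16\beta$ at least as much reward as any route earns at stretch 1.*

*Proof of Proposition 2, given Proposition 3.* Let $\sigma^*$ attain the maximum in (4). Let $\gamma$ be the largest value of $c$ between consecutive vertices of $\sigma^*$, with $\gamma=0$ if $|\sigma^*|\le1$. We try all of the at most $n^2$ possible values of $\gamma$ and keep the best result, so we may assume that $\gamma$ is known.

Set $\tau_1=\gamma/n$ and $m=\lceil2\log_2n\rceil+1$. Then $t_{\sigma^*}(v)\le n\gamma\le\tau_m$ for all $v\in\sigma^*$. Define
$$f_v(a)=(\alpha_v-\mu\tau_a/3)^+\ \ (a\le m),\qquad f_v(m+1)=0,\qquad g(v,a)=f_v(a)-f_v(a+1).$$
A route earns $f_v(a)$ at $v$, where $a$ is the index of the earliest deadline that it meets there.

For the route that follows $\sigma^*$, at stretch 1, this deadline is at most $\tau_1+2t_{\sigma^*}(v)$. Over $v\in\sigma^*$, these deadlines sum to at most $\gamma+2L(\sigma^*)\le3L(\sigma^*)$. This route therefore earns at least $\alpha(\sigma^*)-\mu L(\sigma^*)$.

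The route of Proposition 3 earns at least as much at stretch $16\beta$. If it first reaches $v$ at time $t(v)$, then its earnings at $v$ are at most $(\alpha_v-\mu t(v)/C)^+$. Let $\hat\sigma$ list the vertices at which this quantity is positive, in order of first visit. The triangle inequality gives $t_{\hat\sigma}(v)\le t(v)$, and (4) follows. Q.E.D.

### 4.4. Plans and Territories

This subsection and the next prove Proposition 3.

**Definition 4 (Plan).** A plan consists of *milestones* $u_0=x_1,u_1,\dots,u_m\in\mathcal V$, and a *parent* $p(j)$ for each stage $j\in\{1,\dots,m\}$. For every $j$, with $i=p(j)$, we require:

(P1) $i$ is one of $j-1,\ p(j-1),\ p(p(j-1)),\ \dots,\ 0$;

(P2) $c(u_{j-1},u_j)\le\tau_j$;

(P3) if $i\ge1$, then $c(u_{j-1},u_{i-1})>3\tau_j-3\tau_i$.

Stage $j$ will travel from $u_{j-1}$ to $u_j$. Condition (P1) says that $p$ defines a tree rooted at 0, numbered in depth-first order. Condition (P3) says that a stage cannot cheaply return to the start of its parent. By (P2),
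$$c(u_l,u_j)\le\tau_{j+1}-\tau_{l+1},\qquad l\le j.\tag{5}$$

Let $A_0=\emptyset$. For $j\ge1$ and $i=p(j)$, define the *region* and the *handover set* of stage $j$ by
$$A_j=\{v:\ c(u_{j-1},v)\le3\tau_j-4\tau_i,\ \ c(v,u_j)\le\tau_j\},\qquad H_j=\{v\in A_i:\ c(u_i,v)\le4\tau_j\}.\tag{6}$$
The set $H_j$ is the part of the parent's region that is ceded to stage $j$. It is important that $H_j$ is defined through the parent's milestones alone. A stage can thus tell what it cedes to each of its children without knowing where they are.

**LEMMA 2.** *Let $i=p(j)$. Then (a) $A_l\cap A_j=\emptyset$ for all $l<i$, and (b) $A_i\cap A_j\subseteq H_j$.*

*Proof.* Suppose that $v\in A_l\cap A_j$, with $1\le l<i$. Passing through $v$ and $u_l$, and using (5), we obtain
$$c(u_{j-1},u_{i-1})\le(3\tau_j-4\tau_i)+\tau_l+(\tau_i-\tau_{l+1})\le3\tau_j-3\tau_i,$$
which contradicts (P3). For (b), every $v\in A_j$ satisfies $c(u_i,v)\le c(u_i,u_{j-1})+3\tau_j\le4\tau_j$. Q.E.D.

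For a deadline index $a$, let $\mathcal K(a)=\{a,p(a),p(p(a)),\dots\}\setminus\{0\}$. The items with this index will be shared among the stages in $\mathcal K(a)$.

**Definition 5 (Territories).** For $j\in\mathcal K(a)$ with $j<a$, let $j^+$ be the next larger element of $\mathcal K(a)$. Define
$$\Omega_j(a)=(A_j\cup H_j)\setminus H_{j^+},\qquad \Omega_a(a)=A_a\cup H_a.$$
For $j\notin\mathcal K(a)$, let $\Omega_j(a)=\emptyset$.

**LEMMA 3.** *Fix a plan and an index $a$.*

*(a) If $j<j'$ both belong to $\mathcal K(a)$, then $\Omega_j(a)\cap A_{j'}=\emptyset$.*

*(b) The sets $\Omega_1(a),\dots,\Omega_m(a)$ are pairwise disjoint, and they cover $\bigcup_{j\in\mathcal K(a)}A_j$.*

*Proof.* (a) Suppose that $v\in\Omega_j(a)\cap A_{j'}$. Since $p(j)<j\le p(j')$, Lemma 2(a) gives $v\notin A_{p(j)}$. Hence $v\notin H_j$, and so $v\in A_j$. Lemma 2(a) now forces $p(j')=j$, that is, $j'=j^+$. Lemma 2(b) then gives $v\in H_{j^+}$, a contradiction.

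(b) Let $j<j'$ belong to $\mathcal K(a)$. By (a), $\Omega_j(a)$ misses $A_{j'}$. It also misses $H_{j'}$. This holds by definition if $j'=j^+$. Otherwise it follows from (a), because $H_{j'}\subseteq A_{p(j')}$ and $p(j')>j$. Thus $\Omega_j(a)$ and $\Omega_{j'}(a)$ are disjoint.

Finally, a vertex $v$ in the union belongs to $\Omega_j(a)$ for the largest $j\in\mathcal K(a)$ with $v\in A_j\cup H_j$. Q.E.D.

Given a plan, we assign to stage $j$ the prizes
$$w_j(v)=\sum_{a:\ v\in\Omega_j(a)}g(v,a).$$
We run the algorithm of Lemma 1 with these prizes, endpoints $u_{j-1},u_j$, and budget $8\tau_j$. Let $W_j$ be the resulting walk and $\mathrm{val}_j$ its prize. The *value* of the plan is $\sum_j\mathrm{val}_j$.

**LEMMA 4.** *At stretch $16\beta$, the concatenation of $W_1,\dots,W_m$ earns at least the value of the plan.*

*Proof.* The walk $W_j$ ends by time $8\beta(\tau_1+\dots+\tau_j)\le16\beta\tau_j$. Each item $(v,a)$ counted in $\mathrm{val}_j$ has $a\ge j$, and is therefore earned. By Lemma 3(b), no item is counted at two stages. Q.E.D.

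### 4.5. Finding a Good Plan

**LEMMA 5.** *For every route $W$, there is a plan whose value is at least the reward that $W$ earns at stretch 1.*

*Proof.* Let $u_0$ be the first entry of $W$. For $j\ge1$, let $u_j$ be the last entry reached by time $\tau_j$. We call the portion of $W$ from entry $u_{j-1}$ to entry $u_j$, inclusive, its $j$th *leg*. The first $j$ legs have total length at most $\tau_j$, so (P2) holds.

*The parents.* We choose $p(1),p(2),\dots$ in order, so that the following holds with $i=p(j)$:
$$c(u_{j-1},v)\le3\tau_j-4\tau_i\quad\text{for every $v$ on legs } i+1,\dots,j.\tag{7}$$
To choose $p(j)$, start with $i=j-1$. The right-hand side of (7) is then $\tau_j$, so (7) holds. As long as $i\ge1$ and $c(u_{j-1},u_{i-1})\le3\tau_j-3\tau_i$, replace $i$ by $p(i)$.

Each replacement preserves (7). For the legs already covered, the bound only weakens. For $v$ on legs $p(i)+1,\dots,i$, property (7) for stage $i$ gives
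$$c(u_{j-1},v)\le(3\tau_j-3\tau_i)+(3\tau_i-4\tau_{p(i)})=3\tau_j-4\tau_{p(i)}.$$
When the process stops, set $p(j)=i$. Conditions (P1) and (P3) hold by construction. Since every vertex on the first $j$ legs satisfies $c(v,u_j)\le\tau_j$, we conclude that
$$A_j\ \text{contains legs}\ p(j)+1,\dots,j.\tag{8}$$

*The items.* Suppose that $W$ earns $(v,a)$. Then $v$ lies on some leg $l\le a$. The integer intervals $(p(h),h]$, for $h\in\mathcal K(a)$, partition $\{1,\dots,a\}$. Take the $h$ whose interval contains $l$. By (8), $v\in A_h$.

By Lemma 3(b), $v\in\Omega_j(a)$ for a unique $j$, and we assign the item to this stage. Lemma 3(a) shows that $h\le j$. Hence $v$ lies on one of the first $j$ legs.

Furthermore, $c(u_{j-1},v)\le7\tau_j$. This is immediate if $v\in A_j$. Otherwise $v\in H_j$. With $i=p(j)$, the milestone $u_i$ lies on leg $i+1$, so (7) and (6) give
$$c(u_{j-1},v)\le c(u_{j-1},u_i)+c(u_i,v)\le3\tau_j+4\tau_j.$$

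*The value.* Suppose that some item is assigned to stage $j$. Go from $u_{j-1}$ directly to the earliest entry of $W$ that carries such an item, and then follow $W$ up to entry $u_j$. This walk has length at most $7\tau_j+\tau_j$, and visits the vertices of all items assigned to stage $j$. By Lemma 1, $\mathrm{val}_j$ is at least their total reward. Summing over $j$ completes the proof. Q.E.D.

**LEMMA 6.** *A plan of maximum value can be found in time polynomial in the input size and $2^m$.*

*Proof.* The functions $p$ that satisfy (P1) correspond to ordered rooted trees with $m$ edges. There are at most $4^m$ of them, and we try them all.

Fix $p$, and set $\mathrm{val}_j=-\infty$ when (P2) or (P3) fails at $j$. With $i=p(j)$, we claim that $\mathrm{val}_j$ is a function of $u_{i-1},u_i,u_{j-1},u_j$ alone; the first two arguments are dropped if $i=0$. Indeed:

- (P2) and (P3) involve only these milestones;
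- $H_j$ is determined by $u_{i-1}$ and $u_i$;
- $A_j$, and the set $H_{j'}$ for *every* child $j'$ of $j$, are determined by $u_{j-1}$ and $u_j$.

We can therefore tabulate all the functions $\mathrm{val}_j$ with at most $mn^4$ calls to Lemma 1.

By (P1), the subtree of $j$ is an interval $\{j,\dots,e(j)\}$. Let $F_j(u_{i-1},u_i,u_{j-1},u_{e(j)})$ be the maximum of $\mathrm{val}_j+\dots+\mathrm{val}_{e(j)}$ over the milestones $u_j,\dots,u_{e(j)-1}$. If $j$ is a leaf, then $F_j=\mathrm{val}_j$. Otherwise, its children $j_1<\dots<j_r$ satisfy $j_1-1=j$, $\ j_{s+1}-1=e(j_s)$, and $e(j_r)=e(j)$. Consequently,
$$F_j=\max\Big\{\mathrm{val}_j+\sum_{s=1}^rF_{j_s}\big(u_{j-1},u_j,u_{j_s-1},u_{e(j_s)}\big)\Big\},$$
where the maximum is over $u_j,u_{e(j_1)},\dots,u_{e(j_{r-1})}$.

Once $u_j$ is fixed, each summand links two consecutive members of the list $u_j,u_{e(j_1)},\dots,u_{e(j_r)}$. What remains is a longest-path problem in a layered acyclic graph, with at most $n$ nodes per layer. The root is treated in the same way, with $u_0=x_1$, with $u_m$ free, and with no term of its own. Q.E.D.

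Lemmas 4, 5 and 6 together prove Proposition 3.

### 4.6. Completing the Proof

For $\theta\in[0,2]$, consider the system
$$\alpha\in[0,1]^{\mathcal V},\quad\mu\ge0,\quad\pi\cdot\alpha-\mu b\ge\theta,\quad \alpha(\sigma)-\frac\mu CL(\sigma)\le k\ \ \text{for all }\sigma.\tag{9}$$
Each constraint has polynomial encoding length. We apply the ellipsoid method for testing nonemptiness (Grötschel et al. 1988, Chapter 6).

At a query point, we first check the three explicit conditions, and return any that is violated. We then compute $\hat\sigma$ from Proposition 2, and return its constraint if it is violated. If it is not, then (4) shows that the query point is admissible, and we stop. Every solution of (9) is also admissible. Thus, in polynomial time, one of two things happens.

1. We obtain an admissible pair with $\pi\cdot\alpha-\mu b\ge\theta$.
2. The method declares (9) infeasible. It would have run identically had (9) contained only the itineraries that were returned, so this smaller system is infeasible too.

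The first outcome is available at $\theta=0$, with the pair $(0,0)$. The second is available at $\theta=2$, with no itineraries. Bisection to accuracy $\delta$ therefore yields $\theta^-<\theta^+\le\theta^-+\delta$, with the first outcome at $\theta^-$ and the second at $\theta^+$. Let $\hat\chi$ be the pricing strategy of the pair found at $\theta^-$.

Now solve (1) with budget $Cb$, using only the one-vertex itineraries and those returned at $\theta^+$. Let $\hat q$ be the optimal value, and let $\hat\psi$ be the itinerary strategy of a basic optimal solution. It uses at most $n+1$ itineraries. Proposition 1(a) gives part (a) of the theorem.

Write the budget constraint of this restricted program as $\sum_\sigma y_\sigma L(\sigma)/C\le b$. A dual solution of value at least $\theta^+$ would then solve the smaller system in the second outcome, which is impossible. By duality and Proposition 1(c),
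$$\hat q<\theta^+\le\theta^-+\delta\le\mathcal Q(b)+\delta.\tag{10}$$

Both $\hat q$ and $\mathcal Q(b)$ are optimal values of linear programs with $n+1$ constraints and coefficients of polynomial encoding length. By Cramer's rule, their denominators are at most $2^P$, for a computable, polynomially bounded $P$ that does not depend on $\delta$.

Take $\delta=\min\{\varepsilon,2^{-2P}\}$. Then (10) forces $\hat q\le\mathcal Q(b)$. By Proposition 1(b), $\hat\chi$ wins against every $\psi\in\Psi_b$ with probability at least $\theta^->\hat q-\varepsilon$. This completes the proof of Theorem 1. Q.E.D.

## 5. An Example: Random Sites in the Plane

Proposition 1 also lets us determine tradeoffs analytically. Place $x_1$ at the center of the unit disc, and draw $n$ sites independently and uniformly in the disc. Join every pair of these points by an edge of Euclidean length. Let the goal be uniform over the sites, and let $k=1$.

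**THEOREM 2.** *For every $\delta\in(0,1)$ there is a constant $K$ such that, for all large $n$ and each $b\in[n^{-2},1]$, with probability at least $1-\delta$,*
$$\frac{1}{K\sqrt n\,b^{1/4}}\le\mathcal Q(b)\le\frac{K}{\sqrt n\,b^{1/4}}.$$

The proof is in Appendix A.2. In this range, hiding among $s$ sites costs a detour of order $s^4/n^2$. Touring the $s$ sites nearest to the goal would cost order $s/\sqrt n$, which is far more when $s\ll\sqrt n$. The cheap decoys are those that lie along the way. The exponent $1/4$ has the same origin as in the entropy-controlled last-passage percolation of Berger and Torri (2019).

## 6. The Maximin Risk and Reactive Agents

The optimal pricing strategy does not depend on $\psi$. Proposition 1 therefore shows that
$$\sup_\chi\inf_{\psi\in\Psi_b}q(\psi,\chi)=\mathcal Q(b),$$
so the game has a value, as Tsitsiklis and Xu (2018) suspected.

They also note that an agent who faces several guesses might exploit her knowledge of the earlier ones. Let $\mathcal Q^{\rm re}(b)$ be the minimax risk when the agent sees each guess and may change course, subject to an expected detour of at most $b$ against every adversary. Clearly $\mathcal Q^{\rm re}(b)\le\mathcal Q(b)$.

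**THEOREM 3.** *For every instance, $\mathcal Q^{\rm re}(b/2)\ge\mathcal Q(b)/4$. Moreover, if $k\ge2$ and $\eta=k^{-1/3}$, then*
$$\mathcal Q^{\rm re}\big((1-\eta)b\big)\ge(1-\eta)^2\,\mathcal Q(b).$$

The proof is in Appendix A.3. Reacting thus shifts the tradeoff by at most constant factors, and these factors tend to 1 as the number of guesses grows.

## 7. Conclusions and Model Variations

The price of keeping a goal secret can be computed, and attained, within a universal constant factor on every network. The agent needs only a short list of itineraries, and the adversary only a price for each vertex and a charge for detours. Several questions remain.

*Practical algorithms.* The constant $48\beta$ and the degree of the polynomial running time are large. Much better guarantees may be possible on planar or Euclidean networks.

*Risk at a fixed budget.* Theorem 1 meets the risk and relaxes the budget. It does not tell us whether $\mathcal Q(b)$ can be approximated within a constant factor at the same $b$.

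*Noise and multiple goals.* In the model of Erturk and Xu (2020), the agent cannot commit to a trajectory. With several goals, one itinerary must conceal a whole set. Proposition 1 covers neither case.

## Appendix A: Proofs

### A.1. Proof of Corollary 1, and Necessity of a Constant

*Proof.* By Proposition 1, $\Delta(q)$ is the minimum of $\sum_\sigma y_\sigma L(\sigma)$ over $y\ge0$, subject to the covering constraints of (1) and to $\sum_\sigma y_\sigma\min\{k,|\sigma|\}\le q$. If finite, it is therefore either zero or in $[2^{-P},2^P]$, for a computable, polynomially bounded $P$.

Run the algorithm of Theorem 1 for $b=0$ and for $b=2^i$, $|i|\le P$. Return the strategy obtained for the smallest $b$ with $\hat q\le q$. Every $b\ge\Delta(q)$ qualifies, so the chosen $b$ is at most $2\Delta(q)$. If no $b$ qualifies, then $\Delta(q)=\infty$. Q.E.D.

For the hardness claim, take an undirected network, a uniform prior, $k=1$ and $q=1/n$. The constraints imply $\sum_\sigma y_\sigma|\sigma|\ge1$ and $\sum_\sigma y_\sigma\le1/n$, so every itinerary in use contains all vertices. Hence $n\Delta(1/n)+\sum_vd(x_1,v)$ is the optimal value of the minimum latency problem.

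If Theorem 1 held with $C=1+\eta$, a search over powers of $1+\eta$ would approximate this value within a factor of $(1+\eta)^2$. For small $\eta$ this is NP-hard, since minimum latency is MAX-SNP-hard (Blum et al. 1994).

### A.2. Proof of Theorem 2

*Proof.* Let $u,v$ be sites with radii $r,r'$, separated by an angle $\varphi$. Then $c(u,v)=|u-v|-(r'-r)$, and the law of cosines gives
$$c(u,v)\,\big(|u-v|+r'-r\big)=4rr'\sin^2(\varphi/2).\tag{11}$$

*Upper bound.* Divide the disc into $N\le n$ equal sectors, each of angle less than $7/N$. In each sector, sort the sites by increasing radius. Form one itinerary from the odd ranks and one from the even ranks. Giving each itinerary the weight $y_\sigma=1/n$ yields a risk of at most $2N/n$.

For consecutive sites of an itinerary, $|u-v|+r'-r\ge2(r'-r)\ge r'^2-r^2$. By (11),
$$c(u,v)\le\frac{49}{N^2(r'^2-r^2)}.$$
Given that a sector contains $M$ sites, their squared radii are independent and uniform on $[0,1]$. The gap $r'^2-r^2$ spans two ranks, so it has the Beta$(2,M-1)$ distribution, and its reciprocal has mean $M$.

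The sector has at most $M$ steps, and each delays at most $M$ sites. Its expected contribution to $\sum_\sigma L(\sigma)$ is thus at most $49M^3/N^2$. Since $\mathbb E(M^3)\le5(n/N)^3$, the mean of $\sum_\sigma y_\sigma L(\sigma)$ is at most $245n^2/N^4$.

Take $N=\lceil(490n^2/(\delta b))^{1/4}\rceil$. By Markov's inequality, $\mathcal Q(b)\le2N/n$ with probability at least $1-\delta/2$. If $N>n$, the same bound holds trivially.

*Lower bound.* Let $s=\lceil K_0\sqrt n\,b^{1/4}\rceil$, where $800/K_0^2=\delta/32$. Call a site *outer* if its radius is at least $1/2$. Call an outer site $v_0$ *crowded* if it begins a sequence $v_0,\dots,v_s$ of distinct outer sites with $\sum_lc(v_{l-1},v_l)\le4b$.

Such a sequence has Euclidean length at most $4b+1/2\le9/2$, so its radii satisfy $\sum_l|r_l-r_{l-1}|\le9/2$. Let $\xi_l\in[0,1]$ be the angle between $v_{l-1}$ and $v_l$, as a fraction of a half turn. The sine of half this angle is at least $\xi_l$, so (11) gives $\xi_l^2\le2c(v_{l-1},v_l)\,|v_{l-1}-v_l|$. By the Cauchy–Schwarz inequality, $\sum_l\xi_l\le6\sqrt b$.

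For a fixed sequence of site indices, the $\xi_l$ are independent and uniform. They are also independent of the radii, whose density is at most 2. The two inequalities therefore hold together with probability at most $(18^s/s!)\cdot((6\sqrt b)^s/s!)$. Hence a given site is crowded with probability at most
$$\frac{(108\,n\sqrt b)^s}{(s!)^2}\le\Big(\frac{108e^2n\sqrt b}{s^2}\Big)^s\le\frac{\delta}{32}.$$
By Markov's inequality and the law of large numbers, for large $n$ the following holds with probability at least $1-\delta/2$: at most $n/8$ sites are crowded, and at least $5n/8$ are outer.

On this event, let $\alpha_v=1/s$ at the outer sites that are not crowded, and $\alpha_v=0$ elsewhere. Let $\mu=1/(4bs)$. A term $\alpha_v-\mu t_\sigma(v)$ is positive only if $\alpha_v=1/s$ and $t_\sigma(v)<4b$. An itinerary has at most $s$ such sites, since otherwise the first of them would be crowded. The pair is therefore admissible, and Proposition 1 gives
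$$\mathcal Q(b)\ge\frac1{2s}-\frac1{4s}=\frac1{4s}.$$
Finally, $b\ge n^{-2}$ implies $s\le2K_0\sqrt n\,b^{1/4}$. Q.E.D.

### A.3. Proof of Theorem 3

*Proof.* Take an admissible pair with $\pi\cdot\alpha-\mu b=\mathcal Q(b)$, and fix $\theta\in(0,1)$. The adversary computes the scores $z_t$ of Definition 3. At each time $t$ it tosses a fresh coin, with heads probability $\theta z_t$. On heads it guesses $X_t$, if it has a guess left. Let $N$ be the total number of heads.

Condition on $D$. Inequality (3) holds on every trajectory, including those of a reactive agent, so $\mathbb E(N\mid D)\le\theta k$. Moreover, $N-\theta\sum_tz_t$ is a sum of martingale differences, with variance at most $\theta k$. The inequalities of Markov and Chebyshev give
$$\mathbb P(N\ge k\mid D)\le\min\Big\{\theta,\ \frac{\theta}{(1-\theta)^2k}\Big\}.$$

Let $\delta<1$ be any upper bound on the right-hand side, and suppose that $\mathbb E(R)\le(1-\delta)b$. Let $I$ be the indicator that a guess remains just before the toss at time $T$. Then $\mathbb E(I\mid D)\ge1-\delta$, and the adversary wins with probability at least
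$$\theta\,\mathbb E(z_TI)\ \ge\ \theta\big(\mathbb E(\alpha_DI)-\mu\,\mathbb E(R)\big)\ \ge\ \theta(1-\delta)\,\mathcal Q(b).$$
The choice $\theta=\delta=1/2$ proves the first claim, and the choice $\theta=1-\eta$, $\delta=\eta$ proves the second. Q.E.D.
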